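# A Short Proof of the Rademacher Bound for Multi-Task Neighborhood Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the Rademacher complexity bound of Yousefi, Li, Mollaghasemi, Anagnostopoulos and Georgiopoulos for Multi-Task Learning (MTL) with neighborhood-defining kernels. We observe that their bound contains a perfect square, and we recover it from the mean squared length of a single projected random vector. The proof consists of three displayed inequalities and one use of Jensen's inequality. It solves no constrained optimization problem and needs no auxiliary lemma. For $T$ tasks, it gives the original bound divided by $\sqrt{T}$, with no independence assumption on the base kernels. An example shows that the improved bound is asymptotically attained.

## 1 Introduction

In Multi-Task Learning (MTL), several related predictors are trained together so that each can profit from the data of the others [2]. Kernel-based models achieve this by letting the tasks share part of a kernel, which is commonly learned as a non-negative combination of base kernels [3]. One way to guide this choice is to keep the kernel matrix close to a reference matrix, as in alignment-based methods [4] and neighborhood kernel learning [5]. General quadratic penalties on the combination weights are studied in [6].

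Yousefi et al. [1] consider a multi-task class whose kernel matrices lie in a Frobenius ball around prescribed, possibly indefinite, matrices. Their main theorem bounds the empirical Rademacher complexity of this class, and their learning algorithm is derived from that bound. Their proof, the only one we know of, passes to dual coefficients, separates and then recombines the tasks, and maximizes over an ellipsoid of kernel weights. It then averages the maximum with the help of a lemma on products of random quadratic forms, and relaxes the outcome to the stated expression.

In this paper we show that the maximum never has to be computed. Completing one square bounds the contribution of every feasible kernel by a constant plus the squared length of one projected random vector. The mean of that squared length follows from Pythagoras' theorem, and the result is already the desired expression.

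The tools we use are known. The reduction to a quadratic form in the random signs is standard for one kernel [7] and for learned kernels [8]. Its joint use across tasks, which accounts for our gain of $\sqrt{T}$, appears in [9, Lemmas 2 and 3, with $s=2$]. Splitting that form into a trace and a second-order Rademacher chaos is the approach of [10]. Bounding a supremum by a convex conjugate is the method of [11]. The closest precedent for our central step is the computation of offset Rademacher complexity for linear classes in [12], where completing a square also produces a trace. Finally, the projection we use already occurs in [1], in the analysis of the algorithm. Our contribution is to combine these ideas into a direct proof of the theorem.

Section 2 describes the hypothesis class and Section 3 states the bound. Section 4 explains the new argument and compares it with the original one. Section 5 gives two examples, and Section 6 concludes. Complete proofs are in the Supplementary Materials.

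Throughout, bold letters denote vectors, matrices and tuples of matrices. We write $'$ for the transpose, $\dagger$ for the Moore–Penrose inverse and $\succeq$ for entrywise inequality. A $T$-tuple $\boldsymbol X=(\boldsymbol X_1,\dots,\boldsymbol X_T)$ of $n\times n$ matrices is regarded as a vector of $\mathbb R^{Tn^2}$ by stacking columns. Thus $\langle \boldsymbol X,\boldsymbol Y\rangle=\sum_t\operatorname{tr}(\boldsymbol X_t'\boldsymbol Y_t)$ and $\|\boldsymbol X\|^2=\sum_t\|\boldsymbol X_t\|_F^2$.

## 2 The Multi-Task Neighborhood Class

Suppose that each task $t=1,\dots,T$ has inputs $x_t^1,\dots,x_t^n$. Let $k_1,\dots,k_M$ be positive semi-definite kernels, and let $\boldsymbol K_t^m:=[k_m(x_t^i,x_t^j)]_{i,j}$. Task $t$ uses the kernel $\sum_m(\mu^m+\lambda_t^m)k_m$, with feature space $\mathcal H_t$, feature mapping $\phi_t$ and kernel matrix

$$\boldsymbol K_t=\sum_{m=1}^M(\mu^m+\lambda_t^m)\boldsymbol K_t^m .$$

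The shared weights $\mu^m$ and the task-specific weights $\lambda_t^m$ form the vector $\boldsymbol\theta\in\mathbb R^{M+MT}$.

Fix arbitrary real $n\times n$ neighborhood-defining matrices $\hat{\boldsymbol K}_1,\dots,\hat{\boldsymbol K}_T$. Write $\boldsymbol K:=(\boldsymbol K_t)_t$, $\hat{\boldsymbol K}:=(\hat{\boldsymbol K}_t)_t$ and $\boldsymbol I:=(\boldsymbol I_n,\dots,\boldsymbol I_n)$. The class studied in [1], which we assume to be non-empty, is

$$
\mathcal F:=\Big\{(f_1,\dots,f_T):\ f_t=\langle \boldsymbol w_t,\phi_t(\cdot)\rangle_{\mathcal H_t},\ \ \sum_{t=1}^T\|\boldsymbol w_t\|_{\mathcal H_t}^2\le R,\ \ \boldsymbol\theta\succeq\boldsymbol 0,\ \ \|\boldsymbol K-\hat{\boldsymbol K}\|^2\le\rho\Big\}. \tag{1}
$$

The predictors in [1] are written with additive offsets, which the proof there omits. We omit them as well. Unrestricted offsets would make the complexity infinite, while fixed offsets add a term of mean zero and leave it unchanged.

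## 3 Rademacher Complexity

Let the $\sigma_t^i$ be independent uniform signs, and put $\boldsymbol\sigma_t:=(\sigma_t^1,\dots,\sigma_t^n)'$. The *empirical Rademacher complexity* of $\mathcal F$ is

$$
\hat{\mathfrak R}(\mathcal F):=\frac1{nT}\,\mathbb E\Big\{\sup_{\boldsymbol f\in\mathcal F}\sum_{t=1}^T\sum_{i=1}^n\sigma_t^if_t(x_t^i)\Big\}. \tag{2}
$$

The bound involves the following quantities. First, $\boldsymbol V\in\mathbb R^{Tn^2\times(M+MT)}$ is the matrix of the linear map $\boldsymbol\theta\mapsto\boldsymbol K$. Its column for $\mu^m$ is $(\boldsymbol K_1^m,\dots,\boldsymbol K_T^m)$. Its column for $\lambda_t^m$ has $\boldsymbol K_t^m$ in position $t$ and zero matrices elsewhere.

Second, let

$$
\boldsymbol A:=\boldsymbol V'\boldsymbol V,\qquad \boldsymbol b:=2\boldsymbol V'\hat{\boldsymbol K},\qquad c:=\sum_{t=1}^T\operatorname{tr}(\hat{\boldsymbol K}_t\hat{\boldsymbol K}_t),\qquad \boldsymbol d:=\boldsymbol V'\boldsymbol I. \tag{3}
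$$

The entries of $\boldsymbol A$, $\boldsymbol b$ and $\boldsymbol d$ are, respectively, the numbers $\operatorname{tr}(\boldsymbol K_t^{m_1}\boldsymbol K_t^{m_2})$, $2\operatorname{tr}(\boldsymbol K_t^m\hat{\boldsymbol K}_t)$ and $\operatorname{tr}\boldsymbol K_t^m$, summed over the tasks on which the weights in question all act. Hence (3) agrees with the block definitions in [1, Section 3]. By the Cauchy–Schwarz inequality, $c\le\|\hat{\boldsymbol K}\|^2$, with equality when the $\hat{\boldsymbol K}_t$ are symmetric.

Finally, $\boldsymbol P:=\boldsymbol V\boldsymbol A^\dagger\boldsymbol V'$ is the orthogonal projection onto the range of $\boldsymbol V$. In particular, $\boldsymbol P\boldsymbol K=\boldsymbol K$.

**Theorem 1.** *For every sample and all fixed neighborhood-defining matrices, the class (1) satisfies*

$$
\hat{\mathfrak R}(\mathcal F)\le\frac1{nT}\sqrt{\frac R2}\,\Big(\boldsymbol d'\boldsymbol A^\dagger\boldsymbol b+\frac12\Big[\big(\boldsymbol d'\boldsymbol A^\dagger\boldsymbol d+2\operatorname{tr}(\boldsymbol V\boldsymbol A^\dagger\boldsymbol V')\big)+\big(\boldsymbol b'\boldsymbol A^\dagger\boldsymbol b+4(\rho-c)\big)\Big]\Big)^{1/2}. \tag{4}
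$$

The proof is in the Supplementary Materials. The theorem of [1] has the same expression in parentheses and the prefactor $\frac1n\sqrt{R/(2T)}$, which is $\sqrt T$ times ours. It therefore follows from (4).

In [1], $\boldsymbol A$ is assumed to be invertible and the bound is written with $\boldsymbol A^{-1}$. However, the column of $\boldsymbol V$ for $\mu^m$ is the sum of those for $\lambda_1^m,\dots,\lambda_T^m$, so $\boldsymbol A$ is always singular. One must either use $\boldsymbol A^\dagger$, or delete redundant columns of $\boldsymbol V$ and then take an ordinary inverse. Both readings give the same number, because, as we show next, the bound depends on $\boldsymbol V$ only through $\boldsymbol P$.

## 4 The New Argument

### 4.1 Formulation

Since $\boldsymbol V'(\hat{\boldsymbol K}+\frac12\boldsymbol I)=\frac12(\boldsymbol b+\boldsymbol d)$, we have

$$\big\|\boldsymbol P(\hat{\boldsymbol K}+\tfrac12\boldsymbol I)\big\|^2=\tfrac14(\boldsymbol b+\boldsymbol d)'\boldsymbol A^\dagger(\boldsymbol b+\boldsymbol d).$$

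Expanding the right-hand side shows that (4) is the same inequality as

$$
\hat{\mathfrak R}(\mathcal F)\le\frac{\sqrt{R\,\Gamma}}{nT},\qquad \Gamma:=\rho-c+\big\|\boldsymbol P(\hat{\boldsymbol K}+\tfrac12\boldsymbol I)\big\|^2+\tfrac12\operatorname{tr}\boldsymbol P. \tag{5}
$$

This form suggests the proof. The random tuple $\boldsymbol Z$ with blocks $\hat{\boldsymbol K}_t+\frac12\boldsymbol\sigma_t\boldsymbol\sigma_t'$ has mean $\hat{\boldsymbol K}+\frac12\boldsymbol I$. So the squared norm in $\Gamma$ is that of the mean of $\boldsymbol P\boldsymbol Z$, and $\frac12\operatorname{tr}\boldsymbol P$ will bound its total variance. The remaining term $\rho-c$ comes from the neighborhood constraint.

### 4.2 Comparison

Table 1 lists the steps of the two proofs.

**Table 1.** Steps of the original proof and of the present one.

| Purpose | Proof in [1] | Present proof |
|---|---|---|
| Removing the $\boldsymbol w_t$ | Representer Theorem, relaxation to $T$ separate constraints, $T$ maximizations, recombination by Hölder's inequality | Cauchy–Schwarz, in (6) |
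| Removing $\boldsymbol\theta$ | Solution of a quadratically constrained program, requiring $\boldsymbol A^{-1}$ | Non-negativity of one square, in (7) |
| Averaging over the signs | Lemma on mixed moments of two quadratic forms, summation against $\boldsymbol A^{-1}$, removal of a Hadamard-product term | One orthonormal expansion, in (8) |
| Reaching the stated form | Jensen's inequality twice, then the arithmetic–geometric mean inequality | Jensen's inequality once |

The shorter route also retains the intermediate results of [1]. The proof there covers the larger class in which $\|\boldsymbol w_t\|_{\mathcal H_t}^2\le R$ for each $t$ separately, and Theorem 1 with $TR$ in place of $R$ gives the same bound for that class. The sharper estimate that precedes the last step of that proof is recovered, divided by $\sqrt T$, in Proposition 1 of the Supplementary Materials.

## 5 Examples

The two examples below are not needed for the proof. Both use the fact that, for a fixed kernel, the supremum over the $\boldsymbol w_t$ in (2) equals $(R\sum_t\boldsymbol\sigma_t'\boldsymbol K_t\boldsymbol\sigma_t)^{1/2}$. This is the equality case of (6).

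**Identity kernels.** Take $M=1$, $\boldsymbol K_t^1=\boldsymbol I_n$, $\hat{\boldsymbol K}=\boldsymbol 0$ and $\rho=nT/4$. The kernel $\boldsymbol K=\frac12\boldsymbol I$ is feasible. Also, $\boldsymbol P\boldsymbol I=\boldsymbol I$ and $\operatorname{tr}\boldsymbol P=T$, so $\Gamma=(n+1)T/2$. Hence

$$\sqrt{\frac R{2nT}}\ \le\ \hat{\mathfrak R}(\mathcal F)\ \le\ \frac{\sqrt{R\,\Gamma}}{nT}=\sqrt{1+\frac1n}\,\sqrt{\frac R{2nT}}.$$

Thus, for each $T$, the bound (4) cannot be improved by a factor independent of $n$.

**Hadamard kernels.** The classical single-kernel bound uses only pairwise independence of the signs, whereas (8) uses orthogonality of their pairwise products. Some fourth-order information of this kind is necessary. Take $T=1$, and let $\boldsymbol h_1,\dots,\boldsymbol h_n$ be the columns of a Hadamard matrix of order $n\ge4$. Set $\boldsymbol K_1^m=\boldsymbol h_m\boldsymbol h_m'$, $\hat{\boldsymbol K}=\boldsymbol 0$ and $\rho=n^2/4$. These base matrices are mutually orthogonal and sum to $n\boldsymbol I_n$, so $\Gamma=(n^2+3n)/4$.

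Now draw $\boldsymbol\sigma$ uniformly from $\{\pm\boldsymbol h_1,\dots,\pm\boldsymbol h_n\}$. Its odd moments vanish and $\mathbb E\,\boldsymbol\sigma\boldsymbol\sigma'=\boldsymbol I_n$, so any three of its signs are independent. Yet $\boldsymbol K=\frac12\boldsymbol\sigma\boldsymbol\sigma'$ is always feasible and gives $\boldsymbol\sigma'\boldsymbol K\boldsymbol\sigma=n^2/2>\Gamma$. The bound therefore fails for these signs.

## 6 Conclusions

We proved the Rademacher complexity bound of [1] by completing a square and computing the mean squared length of one projected random vector. The argument allows linearly dependent base kernels and arbitrary neighborhood-defining matrices. It also improves the bound by a factor of $\sqrt T$, after which the leading constant is optimal.

## Supplementary Materials

### Proof of Theorem 1

We prove the equivalent form (5). Put $\boldsymbol S:=(\boldsymbol\sigma_t\boldsymbol\sigma_t')_{t=1}^T$ and $\boldsymbol Z:=\hat{\boldsymbol K}+\frac12\boldsymbol S$. For any $\boldsymbol f\in\mathcal F$, with kernel tuple $\boldsymbol K$, the Cauchy–Schwarz inequality in $\bigoplus_t\mathcal H_t$ gives

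$$
\sum_{t,i}\sigma_t^if_t(x_t^i)=\sum_t\Big\langle\boldsymbol w_t,\sum_i\sigma_t^i\phi_t(x_t^i)\Big\rangle_{\mathcal H_t}\le\Big(R\sum_t\boldsymbol\sigma_t'\boldsymbol K_t\boldsymbol\sigma_t\Big)^{1/2}=\sqrt{R\,\langle\boldsymbol K,\boldsymbol S\rangle}. \tag{6}
$$

Since $\boldsymbol P\boldsymbol K=\boldsymbol K$, we have $\langle\boldsymbol K,\boldsymbol S\rangle=2\langle\boldsymbol K,\boldsymbol P\boldsymbol Z\rangle-2\langle\boldsymbol K,\hat{\boldsymbol K}\rangle$. Therefore

$$
\langle\boldsymbol K,\boldsymbol S\rangle=\|\boldsymbol K-\hat{\boldsymbol K}\|^2-\|\hat{\boldsymbol K}\|^2+\|\boldsymbol P\boldsymbol Z\|^2-\|\boldsymbol K-\boldsymbol P\boldsymbol Z\|^2\le\rho-c+\|\boldsymbol P\boldsymbol Z\|^2, \tag{7}
$$

and the right-hand side does not depend on $\boldsymbol f$.

For $i<j$, let $\boldsymbol E_{tij}$ be the tuple with $1/\sqrt2$ in entries $(i,j)$ and $(j,i)$ of block $t$, and zeros elsewhere. These tuples are orthonormal, and

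$$\boldsymbol Z=\hat{\boldsymbol K}+\tfrac12\boldsymbol I+\tfrac1{\sqrt2}\sum_{t,\,i<j}\sigma_t^i\sigma_t^j\,\boldsymbol E_{tij}.$$

The random variables $1$ and $\sigma_t^i\sigma_t^j$ ($i<j$) are orthonormal as well: each has square $1$, and the product of two distinct ones contains some sign exactly once, so it has mean zero. Consequently,

$$
\mathbb E\|\boldsymbol P\boldsymbol Z\|^2=\big\|\boldsymbol P(\hat{\boldsymbol K}+\tfrac12\boldsymbol I)\big\|^2+\tfrac12\sum_{t,\,i<j}\|\boldsymbol P\boldsymbol E_{tij}\|^2\le\big\|\boldsymbol P(\hat{\boldsymbol K}+\tfrac12\boldsymbol I)\big\|^2+\tfrac12\operatorname{tr}\boldsymbol P. \tag{8}
$$

The inequality holds because the non-negative numbers $\|\boldsymbol P\boldsymbol E\|^2=\langle\boldsymbol E,\boldsymbol P\boldsymbol E\rangle$ sum to $\operatorname{tr}\boldsymbol P$ over a full orthonormal basis.

By (6), (7), Jensen's inequality and (8),

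$$nT\,\hat{\mathfrak R}(\mathcal F)\le\mathbb E\sqrt{R\big(\rho-c+\|\boldsymbol P\boldsymbol Z\|^2\big)}\le\sqrt{R\,\Gamma}.\qquad\blacksquare$$

Rescaling $\boldsymbol S$ gives the refinement mentioned in Section 4.2.

**Proposition 1.** *Let $p:=\boldsymbol d'\boldsymbol A^\dagger\boldsymbol d+2\operatorname{tr}\boldsymbol P$ and $q:=\boldsymbol b'\boldsymbol A^\dagger\boldsymbol b+4(\rho-c)$. Then $p,q\ge0$ and*

$$\hat{\mathfrak R}(\mathcal F)\le\frac1{nT}\sqrt{\frac R2}\,\big(\boldsymbol d'\boldsymbol A^\dagger\boldsymbol b+\sqrt{pq}\big)^{1/2}.$$

*Proof.* Since $\boldsymbol A^\dagger$ and $\boldsymbol P$ are positive semi-definite, $p\ge0$. For $\tau\ge0$, put $\boldsymbol Z_\tau:=\hat{\boldsymbol K}+\frac\tau2\boldsymbol S$. With $\tau\boldsymbol S$ in place of $\boldsymbol S$, inequality (7) reads

$$\tau\langle\boldsymbol K,\boldsymbol S\rangle\le\rho-c+\|\boldsymbol P\boldsymbol Z_\tau\|^2.$$

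The case $\tau=0$ gives $q\ge0$. For $\tau>0$, the expansion in (8) bounds the mean of the right-hand side by $\frac14\big(q+2\tau\,\boldsymbol d'\boldsymbol A^\dagger\boldsymbol b+\tau^2p\big)$. Hence (6) and Jensen's inequality give

$$nT\,\hat{\mathfrak R}(\mathcal F)\le\sqrt{\frac R2}\,\Big(\boldsymbol d'\boldsymbol A^\dagger\boldsymbol b+\frac{\tau p+q/\tau}{2}\Big)^{1/2}.$$

Taking the infimum over $\tau>0$ proves the claim. $\blacksquare$
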